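# The Cost of Being Distribution-Free When Testing Homoscedasticity in Random Effects Models

Claude

*Autonomous unpublished manuscript*

We study tests of equal scale across many small datasets with unknown locations and a common unknown error distribution. The rank test of Hart and Cañette needs four replicates and discards most of the within-dataset differences. We ask how much power must be lost by a distribution-free test based on these differences. For each fixed number $n\ge3$ of replicates we construct a randomized statistic that uses all the differences and has an exactly binomial null distribution, whatever the error distribution. The resulting test is asymptotically locally most powerful among distribution-free tests of this kind, simultaneously at all regular error distributions with nonvanishing characteristic function and positive information. For normal errors and $n\ge4$ it attains the power envelope of all valid tests based on differences. Relative to it, the rank test has efficiency 0.216 when $n=4$ and 0.080 when $n=5$.

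**Key Words:** Characteristic function; Exact test; Locally most powerful test; Nuisance parameters; U-statistic.

## 1. INTRODUCTION

Many experiments yield a large number $p$ of datasets, each containing only $n$ observations. We consider the model

$$X_{ij}=\mu_i+\rho_j+\sigma_i\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,n,\tag{1.1}$$

under the following assumptions.

**A1.** The errors $\epsilon_{ij}$ are independent and identically distributed (iid), with distribution $F$ and characteristic function (cf) $\psi$.

**A2.** The scales $\sigma_i$ are positive, iid, and independent of the errors.

**A3.** The locations $\mu_i$ and the replicate effects $\rho_j$ are arbitrary.

Following Hart and Cañette (2011), we call (1.1) the *location-scale random effects* (LSRE) model. The case of constant $\sigma_i$ is the *location random effects* (LRE) model, and there we absorb the constant into $F$. The $\rho_j$ correspond to the rat effects in their microarray example, and are zero in their theory.

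Hart and Cañette test the LRE model by selecting two disjoint differences from each dataset and computing a rank correlation between their absolute values. They remark that one would like to use all the differences, but that the statistic would then cease to be distribution-free. This suggests the question we address: "What is the best distribution-free test of the LRE model, and what does being distribution-free cost?"

To make this precise, let $Y_i=\sigma_i(\epsilon_{ij}-\bar\epsilon_{i\cdot})_{j\le n}$. When $\rho_j\equiv0$ this is the observed residual vector. A *location-free test* is a rejection probability $T(Y_1,\dots,Y_p)\in[0,1]$. Call $F$ *standard* if it has a density, mean 0 and finite variance. For a fixed $\alpha\in(0,1)$, a location-free test is *distribution-free* if $ET=\alpha$ in every LRE model with standard $F$, and *valid* if $ET\le\alpha$ in every such model. All our optimality claims are made within location-free tests. Our own tests satisfy a stronger requirement, having size exactly $\alpha$ for every $F$ and all $\mu_i$ and $\rho_j$.

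When the errors are observable, distribution-free tests are permutation tests (Lehmann and Stein 1949), and adaptive rank tests can be fully efficient (Hájek 1962). Unknown locations destroy this structure. Moses (1963) restored it by using disjoint subsets of each sample, and the test of Hart and Cañette is of this type. The optimal tests of Hallin and Paindaveine (2008) concern a fixed number of growing samples, in which the locations can be estimated. The recent exact test of El-Kotory and Ebrahim (2026) assumes normal errors. Lei and Bickel (2021) and Wen, Wang, and Wang (2025) test regression coefficients in finite samples by removing nuisance effects in a way that is compatible with a group of permutations, and Section 2.1 uses this idea. Romano and Wolf (2000) combined finite-sample validity with efficiency for a bounded mean. We know of no earlier optimality theory for distribution-free tests in (1.1).

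Our results are as follows.

**C1.** Under moment conditions and a nonvanishing cf, distribution-free tests can detect exactly those LSRE models that break one symmetry, namely transposition of a table of interactions (Theorem 1).

**C2.** At every regular $F$ with nonvanishing cf, an information number $I(F)$ bounds the slope of the power function of all distribution-free tests (Theorem 2).

**C3.** For $n\ge3$, a single test with an exactly binomial null distribution asymptotically attains this bound at every regular $F$ with $I(F)>0$ (Theorem 3).

**C4.** For normal errors, $I(F)$ equals the information available to all valid tests, and we compute it. For other smooth $F$ with nonvanishing cf, the ratio of the two tends to 1 as $n\to\infty$ (Theorem 4).

Sections 2 to 5 treat these points in order, and Section 6 describes what remains open. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

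## 2. TESTS BASED ON TRANSPOSITION

### 2.1 A SYMMETRY OF THE INTERACTIONS

Let $\mathcal H=\{t\in\mathbb R^n:\sum_jt_j=0\}$. In the LRE model, $Y_i$ has a law $P$ on $\mathcal H$ with cf $\Psi(t)=\prod_j\psi(t_j)$.

Arrange $n$ datasets as the rows of an $n\times n$ table, and let $W$ be the table of interactions, $W_{ij}=X_{ij}-\bar X_{i\cdot}-\bar X_{\cdot j}+\bar X_{\cdot\cdot}$. It is free of the $\mu_i$ and $\rho_j$. In the LRE model it is obtained by doubly centering iid errors, so $W$ and $W^{\mathsf T}$ have the same distribution.

Let $\mathcal A$ be the space of real $n\times n$ matrices whose rows $a_{i\cdot}$ and columns $a_{\cdot j}$ all sum to zero. For $a\in\mathcal A$ define

$$U_a(y_1,\dots,y_n)=\exp\Big(\mathrm i\sum_{i,j}a_{ij}y_{ij}\Big)-\exp\Big(\mathrm i\sum_{i,j}a_{ji}y_{ij}\Big).$$

This function is unchanged when the same vector is added to all its arguments. At the residuals it equals $e^{\mathrm i\langle a,W\rangle}-e^{\mathrm i\langle a,W^{\mathsf T}\rangle}$. If the $Y_i$ have law $Q$ with cf $\hat Q$, then

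$$EU_a=\prod_i\hat Q(a_{i\cdot})-\prod_j\hat Q(a_{\cdot j}).\tag{2.1}$$

So $W\overset d=W^{\mathsf T}$ if and only if (2.1) vanishes on $\mathcal A$. For $t\in\mathcal H$, we write $a(t)$ for the matrix with rows $t,-t,0,\dots,0$.

The *transposition test* splits the data into $K=\lfloor p/n\rfloor$ tables. Let $U_{a,k}$ be the value of $U_a$ at the $k$th table, and for $\zeta\in\{-1,1\}^K$ let

$$D(\zeta)=\int_{\mathcal A}\Big|\sum_k\zeta_kU_{a,k}\Big|^2\,d\Gamma(a),$$

where $\Gamma$ is the standard normal law on $\mathcal A$. This is a paired form of the kernel statistic of Gretton et al. (2012). The test rejects when $D(1,\dots,1)$ is in the upper $\alpha$ fraction of the $2^K$ values, randomizing on the boundary. Changing the sign of $\zeta_k$ amounts to transposing the $k$th table, so the size is exactly $\alpha$.

### 2.2 TWO LEMMAS

The first lemma uses the differentiation device familiar from the identification results of Reiersøl (1950) and Kotlarski (1967).

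**Lemma 1.** *Let $\lambda:\mathcal H\to\mathbb C$ be continuously differentiable and symmetric in its coordinates, with $\lambda(0)=0$ and $\lambda(-t)=\overline{\lambda(t)}$. Suppose that*

$$\sum_i\lambda(a_{i\cdot})=\sum_j\lambda(a_{\cdot j})\quad\text{for all }a\in\mathcal A.\tag{2.2}$$

*Then $\lambda(t)=\sum_jb(t_j)$, where $b$ is continuously differentiable, $b(0)=0$ and $b(-x)=\overline{b(x)}$. If $\lambda$ is real analytic, so is $b$.*

*Proof.* For $n=2$ take $b(x)=\lambda(x,-x)/2$. For $n\ge3$ put

$$w(x)=\frac{d}{dz}\lambda(x+z,-x,-z,0,\dots,0)\Big|_{z=0}.$$

Let $e_j$ be the coordinate vectors. Apply (2.2) to the matrix with rows $t+z(e_j-e_k)$, $-t$, $-z(e_j-e_k)$, $0,\dots,0$, and differentiate at $z=0$. By symmetry the third row contributes an even function of $z$. Hence the derivative of $\lambda$ at $t$ in the direction $e_j-e_k$ is $w(t_j)-w(t_k)$. These directions span $\mathcal H$, so $b(x)=\int_0^xw$ represents $\lambda$. Finally, $\overline{w(x)}=-w(-x)$ gives $b(-x)=\overline{b(x)}$. ∎

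For a real integrable function $f$, let $P_f$ be the image of the signed measure $\prod_jf(x_j)\,dx$ under the centering map $\mathbb R^n\to\mathcal H$.

**Lemma 2.** *If $T$ is distribution-free, then $\int T\,dP_f^{\,p}=\alpha$ for every real integrable $f$ with $\int f=1$.*

*Proof.* The integral is continuous in $f\in L^1$, so we may assume that $f$ has compact support. Write $f=(1+c)f_1-cf_2$, where $c\ge0$ and $f_1,f_2$ are compactly supported densities. At $(1-z)f_1+zf_2$ the integral is a polynomial in $z$. It equals $\alpha$ on $[0,1]$, since shifting a density does not affect residuals. It therefore equals $\alpha$ at $z=-c$. ∎

We apply Lemma 2 after smoothing. Fix a real, smooth, compactly supported cf $\kappa$, put $\kappa_\eta(x)=\kappa(\eta x)$, and let $M_\eta$ be the law on $\mathcal H$ with cf $\prod_j\kappa_\eta(t_j)$. Two standard facts are needed.

- If $Q$ is a finite absolutely continuous signed measure on $\mathcal H$, then $Q*M_\eta\to Q$ in total variation as $\eta\to0$.
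- A compactly supported, continuously differentiable function $k$ with $k(-x)=\overline{k(x)}$ is the Fourier transform of a real integrable function. Indeed, its inverse transform $f$ satisfies $(1+|x|)f\in L^2$.

### 2.3 DETECTABLE ALTERNATIVES

**Theorem 1.** *Let an LSRE model hold with $n\ge2$, $F$ standard and $E\sigma_1<\infty$, and suppose that the cf of $\sigma_1(\epsilon_{11}-\epsilon_{12})$ has no zeros.*

*(i) If $W\overset d=W^{\mathsf T}$, then every distribution-free test has power exactly $\alpha$, for every $p$.*

*(ii) Otherwise the power of the transposition test tends to 1 as $p\to\infty$.*

*Case (i) always holds when $n=2$. When $n\ge4$ it holds only if $\sigma_1$ is constant.*

*Proof.* In case (i), taking $a=a(t)$ in (2.1) gives

$$|\hat Q(t)|^2=\prod_j\hat Q(t_j,-t_j,0,\dots,0),\tag{2.3}$$

so $\hat Q$ has no zeros. Let $\lambda$ be its continuous logarithm with $\lambda(0)=0$. By (2.1), the two sides of (2.2) differ by a multiple of $2\pi\mathrm i$, and by continuity in $a$ they are equal. Lemma 1 gives $\hat Q(t)=\prod_je^{b(t_j)}$.

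Let $f_\eta$ have Fourier transform $e^b\kappa_\eta$. Then $P_{f_\eta}=Q*M_\eta$, so Lemma 2 gives $\int T\,d(Q*M_\eta)^p=\alpha$. Letting $\eta\to0$ proves (i).

In case (ii), $K^{-2}D(1,\dots,1)\to\int|EU_a|^2d\Gamma>0$ in probability, while the average of $D(\zeta)$ over $\zeta$ is at most $4K$. By Markov's inequality the $p$-value tends to 0.

When $n=2$, $W$ is a symmetric matrix. When $n\ge4$, put $t=(x,-x,x,-x,0,\dots,0)$ in (2.3). This gives $E|\psi(\sigma_1x)|^4=\{E|\psi(\sigma_1x)|^2\}^2$, so $|\psi(\sigma_1x)|$ is degenerate for each $x$. If the support of $\sigma_1$ contained points $0<s<s'$, we would have $|\psi(x)|=|\psi((s/s')^kx)|\to1$ as $k\to\infty$. This is impossible for standard $F$. ∎

## 3. A BOUND ON LOCAL POWER

### 3.1 LOCAL ALTERNATIVES

Let $\log\sigma_i=\sqrt\theta Z_i$, where the $Z_i$ are iid and bounded, with mean 0 and variance 1. Write $Q_\theta$ for the law of $Y_i$. Unless a subscript indicates otherwise, expectations now refer to $\theta=0$, and norms and inner products are those of the corresponding $L^2$ space.

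Call a standard $F$ *regular* if there is a function $g$ such that, for each such law of $Z_i$, we have $Q_\theta\ll P$ for small $\theta$ and

$$\theta^{-1}(dQ_\theta/dP-1)\to g\quad\text{in }L^2(P)\quad\text{as }\theta\downarrow0.$$

Here $g$ is the usual score for neglected heterogeneity (Chesher 1984). It has mean 0 and is symmetric in its coordinates.

The following condition is sufficient. It holds for the normal, the logistic, and Student's $t$ with more than two degrees of freedom, none of whose cf's has a zero.

**R.** $F$ is standard, with a positive, twice continuously differentiable density $f$. For each $x_0$, the densities $f_s$ of $x_0+e^s(\epsilon-x_0)$ satisfy $\sup_{|s|\le s_0}|\partial_s^kf_s|/f\in L^2(F)$ for $k=0,1,2$ and some $s_0>0$.

To see that R implies regularity, expand $\prod_j(f_s/f)(\epsilon_j)$ to second order in $s=\sqrt\theta Z$, average over $Z$, and condition on the residual vector $Y$. Dominated convergence gives, for any $x_0$,

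$$g(Y)=E\Big[\sum_{j<k}\chi(\epsilon_j)\chi(\epsilon_k)+\sum_j\beta(\epsilon_j)\Bigm|Y\Big].\tag{3.1}$$

Here $\chi(x)=-1-(x-x_0)f'(x)/f(x)$ and $\beta=\partial_s^2f_s|_{s=0}/(2f)$, and both have mean 0.

### 3.2 THE INFORMATION IN TRANSPOSITION

Symmetrize each $U_a$ over the order of its $n$ arguments, and let $\mathcal U$ be the real span of the real and imaginary parts of these functions. Every $u\in\mathcal U$ is bounded, Lipschitz, and invariant under a common shift of its arguments. It has mean 0 in every LRE model. Define

$$h_u(y)=nEu(y,Y_2,\dots,Y_n),$$

and let $\mathcal N$ be the closure of $\{h_u:u\in\mathcal U\}$ in $L^2(P)$. Let $g^*$ be the projection of $g$ on $\mathcal N$, and put

$$I(F)=\|g^*\|^2.$$

Applying one permutation to both the rows and the columns of $a$ shows that $\mathcal N$ is invariant under permutations of coordinates. Hence $g^*$ is symmetric.

For $v\in L^2(P)$, put $\lambda_v(t)=E[v(Y)e^{\mathrm i\langle t,Y\rangle}]/\Psi(t)$. Whenever no $\psi(a_{ij})$ vanishes, independence gives

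$$E\Big[U_a\sum_{i\le n}v(Y_i)\Big]=\prod_{i,j}\psi(a_{ij})\Big\{\sum_i\lambda_v(a_{i\cdot})-\sum_j\lambda_v(a_{\cdot j})\Big\}.\tag{3.2}$$

If $\psi$ has no zeros, it follows that $v\perp\mathcal N$ if and only if $\lambda_v$ satisfies (2.2).

**Theorem 2.** *Let $F$ be regular and let $\psi$ have no zeros. Every distribution-free test $T$ satisfies*

$$\frac{d}{d\theta}E_\theta T\Big|_{\theta=0}=E\Big[T\sum_{i\le p}g^*(Y_i)\Big].\tag{3.3}$$

*Consequently, every sequence $T_p$ of distribution-free tests satisfies*

$$\limsup_{p\to\infty}\ p^{-1/2}\frac{d}{d\theta}E_\theta T_p\Big|_{\theta=0}\le\phi(z_\alpha)\sqrt{I(F)}.\tag{3.4}$$

*Proof.* By regularity the derivative equals $E[T\sum_ig(Y_i)]$. The function $v=g-g^*$ is symmetric, has mean 0 and is orthogonal to $\mathcal N$. Since $E|v(Y)||Y|<\infty$, the function $\lambda_v$ is continuously differentiable. Lemma 1 therefore gives $\lambda_v(t)=\sum_jb(t_j)$.

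Let $f_\eta$ and $k_\eta$ have Fourier transforms $\psi\kappa_\eta$ and $b\psi\kappa_\eta$. Then $\int f_\eta=1$ and $\int k_\eta=0$. Comparing Fourier transforms shows that

$$P_{f_\eta}=P*M_\eta,\qquad\frac{d}{dz}P_{f_\eta+zk_\eta}\Big|_{z=0}=(vP)*M_\eta.$$

By Lemma 2, $\int T\,dP_{f_\eta+zk_\eta}^{\,p}=\alpha$ for all $z$. Differentiate at $z=0$ and let $\eta\to0$. Both displayed measures converge in total variation, so $E[T\sum_iv(Y_i)]=0$. This proves (3.3).

Now put $S=p^{-1/2}\sum_ig^*(Y_i)$ and $c=z_\alpha\sqrt{I(F)}$. Then $E[T_pS]\le\alpha c+E(S-c)^+$. By the central limit theorem and uniform integrability, the right side tends to $\phi(z_\alpha)\sqrt{I(F)}$. ∎

We call a sequence of distribution-free tests *asymptotically locally most powerful* at $F$ if the scaled slopes in (3.4) converge to the bound.

### 3.3 POSITIVITY OF THE INFORMATION

For regular $F$, we have $I(F)>0$ whenever $n\ge4$, and also when $n=3$ and $F$ is symmetric but not normal.

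To see this, put $\ell(x)=x\psi'(x)/\psi(x)=-x^2E\epsilon^2+o(x^2)$. Near the origin, $\lambda_g(t)=\partial_s^2\Psi(e^st)|_{s=0}/\{2\Psi(t)\}$. This equals $\sum_{j<k}\ell(t_j)\ell(t_k)$ plus a sum of functions of single coordinates, and the latter cancels in (3.2). So for $v=g$ and $a=a(t)$, the braces in (3.2) equal

$$2\,\mathrm{Re}\sum_{j<k}\ell(t_j)\ell(t_k)-\sum_j|\ell(t_j)|^2.$$

At $t=(x,-x,x,-x,0,\dots,0)$ this is $8\{\mathrm{Re}\,\ell(x)\}^2$, which is positive for small $x\ne0$. For symmetric $F$ and $t=(x,x,-2x)$ it is $\ell(2x)\{4\ell(x)-\ell(2x)\}$. If that vanishes for all small $x$, then $\ell(x)=\lim_k4^k\ell(2^{-k}x)=-x^2E\epsilon^2$ near 0, and $F$ is normal.

## 4. AN EXACT TEST THAT ATTAINS THE BOUND

A U-statistic with kernel in $\mathcal U$ has null mean 0, but its null distribution depends on $F$. We remove this dependence by converting the U-statistics into fair coins. Converting each bounded variable into its own coin, as in Schlag (2008), would add too much noise. Instead, in the spirit of Skorokhod embedding, we let a random walk run until the next coin is almost determined by the data.

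### 4.1 THE ALGORITHM

Enumerate the rational linear combinations of the generators of $\mathcal U$ that have rational $a$. Multiply each by a positive constant so that its supremum norm and its Lipschitz constant are at most 1. Call the resulting list $u_1,u_2,\dots$, and set

$$\delta=1/\log p,\qquad r=\lceil\log p\rceil,\qquad q=\lceil p^{1/2}\rceil,\qquad m=N=\lceil p^{1/4}\rceil.$$

**Step 1: choose a kernel.** Reserve $q$ groups of $2n-1$ datasets as a pilot sample. Remove the row and column means of the pilot table. This yields $\hat Y_i=Y_i-\bar Y$, where $\bar Y$ is the pilot average of the $Y_i$. Label the members of each group $1,\dots,2n-1$. For $k\le r$, let $\hat c_k$ be the average over groups of

$$\frac{n}{2\delta^2}\big\{u_k(e^{\delta}\hat Y_1,\hat Y_2,\dots,\hat Y_n)+u_k(e^{-\delta}\hat Y_1,\hat Y_2,\dots,\hat Y_n)\big\}.$$

Let $\hat d_k$ be the positive part of the average of

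$$n^2u_k(\hat Y_1,\dots,\hat Y_n)\,u_k(\hat Y_1,\hat Y_{n+1},\dots,\hat Y_{2n-1}).$$

Choose the first $k$ that maximizes $\hat c_k/(\hat d_k+\delta)^{1/2}$, and write $u=u_k$ and $\hat d=\hat d_k$.

**Step 2: form U-statistics.** Divide the other datasets into as many blocks of size $m$ as possible, say $K$. Let $V_k$ be the average of $u$ over all $n$-subsets of block $k$, so that $|V_k|\le1$. Put

$$A=\max\big[2,\{K(\hat d+\delta)/(mN)\}^{1/2}\big].$$

**Step 3: form runs.** Add $V_1,V_2,\dots$ until the sum first exceeds $A-1$ in absolute value or the blocks are exhausted. Call the sum $\Delta_1$. Restart from zero with the next block to obtain $\Delta_2$, and continue up to $\Delta_N$. An empty sum is 0. Note that $|\Delta_l|\le A$.

**Step 4: toss coins.** Toss $N$ coins, independently given the data, the $l$th with success probability $(1+\Delta_l/A)/2$. Let $B_p$ be the number of successes. Apply the randomized upper-tail test of size $\alpha$ for the $\mathrm{Binomial}(N,1/2)$ law.

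If $p$ is too small for these steps, take every $\Delta_l$ to be 0. None of the steps depends on the $\mu_i$ or $\rho_j$, and none uses knowledge of $F$.

### 4.2 NULL DISTRIBUTION AND POWER

**Theorem 3.** *Let $n\ge3$.*

*(i) In every LRE model, with no condition on $F$, $B_p$ has exactly the $\mathrm{Binomial}(N,1/2)$ distribution.*

*(ii) If $F$ is regular and $I=I(F)>0$, then in the LRE model, as $p\to\infty$,*

$$\frac{2B_p-N}{\sqrt N}=\frac1{\sqrt{pI}}\sum_{i\le p}g^*(Y_i)+o_P(1).\tag{4.1}$$

*The power at $\theta=\tau/\sqrt p$ tends to $\Phi(\tau\sqrt I-z_\alpha)$ for each $\tau\ge0$. If also $\psi$ has no zeros, the test is asymptotically locally most powerful at $F$.*

*Proof of (i).* Given the pilot sample, the $V_k$ are iid with mean 0. Each run ends at a bounded stopping time. By optional stopping, $\Delta_l$ has mean 0 given the pilot sample and all earlier runs and coins. Each coin is therefore fair given the earlier coins.

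*Proof of (ii).* We first study the chosen kernel. Write $h_k=h_{u_k}$, $c_k=\langle h_k,g\rangle$ and $d_k=\|h_k\|^2$. Then $|c_k|\le(Id_k)^{1/2}$. Since $a\mapsto U_a$ is continuous in $L^2$, positive multiples of the $h_k$ are dense in $\mathcal N$. Hence

$$\max_{k\le r}\ c_k/(d_k+\delta)^{1/2}\to\sqrt I.$$

By shift invariance, replacing $\hat Y_i$ by $Y_i$ leaves $\hat d_k$ unchanged. By the Lipschitz bound it changes $\hat c_k$ by $O(\delta^{-1}|\bar Y|)=O_P(\delta^{-1}q^{-1/2})$, uniformly in $k$.

After this replacement, the summands defining $\hat d_k$ have mean $d_k$. Those defining $\hat c_k$ have mean $\delta^{-2}\int h_k\,dQ_{\delta^2}$, where $Z=\pm1$ with equal probabilities. By regularity this mean is $c_k+o(1)d_k^{1/2}$, uniformly in $k$. By Chebyshev's inequality and a union bound, all $2r$ averages are within $O_P(r^{1/2}\delta^{-2}q^{-1/2})=o_P(\delta)$ of their means. It follows that

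$$\max_{k\le r}\left|\frac{\hat c_k}{(\hat d_k+\delta)^{1/2}}-\frac{c_k}{(d_k+\delta)^{1/2}}\right|\to0\quad\text{in probability}.$$

Let $h$, $c$ and $d$ refer to the chosen kernel. We have shown that $c/(d+\delta)^{1/2}\to\sqrt I$ in probability. Since $c\le(Id)^{1/2}$, this forces

$$\frac\delta d\to0,\qquad\frac{\hat d+\delta}{d}\to1,\qquad\Big\|\frac h{\sqrt d}-\frac{g^*}{\sqrt I}\Big\|^2=2-\frac{2c}{\sqrt{Id}}\to0\tag{4.2}$$

in probability. By passing to subsequences, we may condition on the pilot sample and treat these as ordinary limits.

We next study the U-statistics. Hoeffding's decomposition writes $V_k$ as $m^{-1}\sum h(Y_i)$, summed over block $k$, plus an orthogonal remainder of variance $O(m^{-2})$. The constant depends only on $n$. Since $md\to\infty$, we have $w=\operatorname{Var}V_k\sim d/m$. Also $Km\sim p$, so

$$A\to\infty,\qquad NA^2\sim Kw.$$

Put $S_k=V_1+\dots+V_k$. Only $o(p)$ datasets lie outside the blocks, so (4.2) gives

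$$S_K/\sqrt{Kw}=(pI)^{-1/2}\sum_{i\le p}g^*(Y_i)+o_P(1).\tag{4.3}$$

It remains to compare the coins with $S_K$. Let $\nu$ be the index of the last block used in Step 3, and put $C=A(2B_p-N)$. Then $E(C\mid\text{data})=S_\nu$, and $EC^2=NA^2$ by (i). Optional stopping gives $E(S_\nu S_K)=ES_\nu^2=wE\nu$. Thus

$$E(C-S_K)^2=NA^2+Kw-2wE\nu.\tag{4.4}$$

Extend the $V_k$ to an infinite iid sequence, and let $L_1,L_2,\dots$ be the resulting iid run lengths. Then $\nu=\min(K,L_1+\dots+L_N)$. Wald's identity gives $(A-1)^2\le wEL_1\le A^2$. It also shows that the expected remaining length of an unfinished run is at most $A^2/w$, whatever the current sum. Therefore

$$EL_1^2\le2\sum_{k\ge0}E(L_1-k)^+\le\frac{2A^2}{w}\sum_{k\ge0}\Pr(L_1>k)\le2\Big(\frac{A^2}w\Big)^2.$$

So $(L_1+\dots+L_N)/K$ has mean tending to 1 and variance $O(1/N)$. Hence $E\nu\sim K$, and (4.4) is $o(Kw)$. Together with (4.3), this proves (4.1).

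Regularity implies differentiability in quadratic mean. The log likelihood ratio at $\theta=\tau/\sqrt p$ is therefore

$$\tau p^{-1/2}\sum_ig(Y_i)-\tau^2\|g\|^2/2+o_P(1).$$

Since $\langle g,g^*\rangle=I$, Le Cam's third lemma gives the limiting power (van der Vaart 1998, chaps. 6 and 7). Finally, let $T_p$ be the rejection probability given the data. By (4.1), the bivariate central limit theorem and uniform integrability,

$$p^{-1/2}E\Big[T_p\sum_ig(Y_i)\Big]\to\phi(z_\alpha)\sqrt I.$$

This is the bound (3.4). ∎

## 5. EFFICIENCY

### 5.1 COMPARISON WITH ALL VALID TESTS

Let $\mathcal T$ be the closure in $L^2(P)$ of the functions $E[\sum_j\beta(\epsilon_j)\mid Y]$, where $\beta\in L^2(F)$ has mean 0. Let $I_0(F)$ be the squared distance from $g$ to $\mathcal T$.

For bounded $\beta$ and small $\theta$, the error law $(1+\theta\beta)\,dF$ defines an LRE model whose residual score is $E[\sum_j\beta(\epsilon_j)\mid Y]$. Apply the Neyman–Pearson lemma to this model against $Q_\theta$, and optimize over $\beta$. This standard argument (van der Vaart 1998, sec. 25.6) shows that all valid tests satisfy

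$$\limsup_{p\to\infty}E_{\tau/\sqrt p}\,T_p\le\Phi\big(\tau\sqrt{I_0(F)}-z_\alpha\big).\tag{5.1}$$

Differentiating $Eu=0$ along the same models shows that $\mathcal T\perp\mathcal N$. Thus $I\le I_0$, and the ratio $I/I_0$ measures the cost of being distribution-free.

**Theorem 4.** *(i) If $F$ is normal and $n\ge3$, then*

$$I(F)=I_0(F)=\frac{2n(n-1)(n-2)(n-3)}{n^2-3n+3}.$$

*For $n\ge4$, the test of Section 4 therefore attains the bound (5.1) at every $\tau$.*

*(ii) If R holds and $\psi$ has no zeros, then $I(F)/I_0(F)\to1$ as $n\to\infty$.*

*Proof of (i).* Take $F$ standard normal, so that $Y$ is standard normal on $\mathcal H$. The Hermite expansion of $v\in L^2(P)$ gives $\lambda_v=\sum_k\mathrm i^kv_k$, where $v_k$ is a real homogeneous polynomial of degree $k$ on $\mathcal H$. Moreover $\langle v,v'\rangle=\sum_k[v_k,v'_k]$, where $[\pi,\pi']=\pi(\partial)\pi'$ for polynomials of equal degree.

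We have $\lambda_g=|t|^4/2-|t|^2$. Taking $\beta$ to be the Hermite polynomial of degree 2 or 4 shows that $\mathcal T$ contains the functions with $\lambda_v=|t|^2$ and with $\lambda_v=\pi_4(t)=\sum_jt_j^4$. Define $g^\circ$ by

$$\lambda_{g^\circ}=(|t|^4-c\pi_4)/2,\qquad c=[|t|^4,\pi_4]/[\pi_4,\pi_4].$$

Then $g-g^\circ\in\mathcal T$.

We claim that $g^\circ\in\mathcal N$. Let $v\perp\mathcal N$. Symmetrizing and centering $v$ preserves both this property and $\langle v,g^\circ\rangle$. Lemma 1 then gives $\lambda_v=\sum_jb(t_j)$ with $b$ analytic. So $v_4$ is a multiple of $\pi_4$, and $\langle v,g^\circ\rangle=0$. This proves the claim. Since $\mathcal T\perp\mathcal N$, we conclude that $g^*=g^\circ$ and $I=I_0$.

For a quartic $\pi$ on $\mathcal H$ we have $[t_j^4,\pi]=24\,\pi(e_j-n^{-1}\mathbf 1)$. This identity and two applications of the Laplacian give

$$[|t|^4,|t|^4]=8(n^2-1),\qquad[|t|^4,\pi_4]=\frac{24(n-1)^2}{n},\qquad[\pi_4,\pi_4]=\frac{24(n-1)(n^2-3n+3)}{n^2}.$$

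Hence $I=2(n^2-1)-6(n-1)^3/(n^2-3n+3)$, which is the stated value.

*Proof of (ii).* By R, $f'/f\in L^2(F)$. Choose $x_0$ in (3.1) so that $\chi\perp f'/f$, and put $J=\|\chi\|^2$. This is positive, since $1/|x-x_0|$ is not integrable. By (3.1),

$$I\le I_0\le\binom n2J^2.\tag{5.2}$$

For a lower bound, fix $m$. Let $\omega$ be a bounded, symmetric, translation-invariant function of $m$ errors with mean 0 under $F$, and put $\omega_1(x)=E(\omega\mid\epsilon_1=x)$. For an $m$-subset $S$ of the replicates, let $\omega_S(Y)$ be the value of $\omega$ on $S$.

If $S$ and $S'$ are disjoint, then $\omega_S(Y_1)\{\omega_{S'}(Y_1)-\omega_{S'}(Y_2)\}$ has mean 0 in every LRE model. Adding a small multiple of it to $\alpha$ gives a distribution-free test with $p=2$. So (3.3) yields $\langle\omega_S\omega_{S'},g-g^*\rangle=0$. Let $H$ be the average of $\omega_S\omega_{S'}$ over all disjoint pairs. Then, by (3.1),

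$$\|H\|\sqrt I\ge\langle H,g\rangle=m^2\langle\omega_1,\chi\rangle^2.$$

Now $H$ is a U-statistic in the $n$ errors. Its first Hoeffding component vanishes, and its second is $m^2\binom n2^{-1}\sum_{j<k}\omega_1(\epsilon_j)\omega_1(\epsilon_k)$. So $\|H\|^2=m^4\|\omega_1\|^4/\binom n2+O(n^{-3})$. If $\omega_1\neq0$, it follows that

$$\liminf_{n\to\infty}\ I\Big/\binom n2\ge\frac{\langle\omega_1,\chi\rangle^4}{\|\omega_1\|^4}.\tag{5.3}$$

It remains to make $\omega_1$ close to $\chi$. For smooth, compactly supported $\xi$, take $\omega$ to be $\sum_{j\le m}\xi(\epsilon_j-\bar\epsilon)$ minus its mean, and write $\bar\epsilon=\epsilon_1/m+\bar\epsilon'$. Given $\epsilon_1=x$, the expectation of the first term is bounded and tends to $\xi(x)$ as $m\to\infty$. Up to a constant, the other terms contribute

$$(m-1)E\{\xi(\epsilon_2-\bar\epsilon'-x/m)-\xi(\epsilon_2-\bar\epsilon')\}.$$

This is bounded by $|x|\sup|\xi'|$ and tends to $-xE\xi'(\epsilon)=x\langle\xi,f'/f\rangle$. Thus $\omega_1\to\xi-E\xi+x\langle\xi,f'/f\rangle$ in $L^2(F)$. As $\xi\to\chi$ in $L^2(F)$, this limit tends to $\chi$. The right side of (5.3) can therefore be made arbitrarily close to $J^2$, and (5.2) completes the proof. ∎

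### 5.2 EFFICIENCY OF THE RANK TEST

Let $F$ be standard normal, and let $\hat\rho$ be the rank correlation of Hart and Cañette (2011, sec. 4.3). Put $G_{ik}=2\Phi(|\delta_{ik}|/\sqrt2)-3/2$, where $\delta_{i1}$ and $\delta_{i2}$ are the differences selected from dataset $i$. The usual projection of a rank statistic gives

$$\sqrt p\,\hat\rho=12p^{-1/2}\sum_iG_{i1}G_{i2}+o_P(1),$$

and the leading term has variance 1.

Given $\sigma_i=e^s$, the variables $G_{i1}$ and $G_{i2}$ are independent, each with mean $(2/\pi)\arctan(e^s)-1/2=s/\pi+O(s^2)$. So $E_\theta G_{i1}G_{i2}=\theta/\pi^2+o(\theta)$, and the limiting power of the rank test is $\Phi(12\tau/\pi^2-z_\alpha)$. Its Pitman efficiency relative to the test of Section 4 is $144/\{\pi^4I(F)\}$.

**Table 1.** Information and efficiency of the rank test for normal errors.

| $n$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| $I(F)$ | $48/7$ | $240/13$ | $240/7$ | $1680/31$ |
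| Efficiency | 0.216 | 0.080 | 0.043 | 0.027 |

With five replicates, as in their microarray example, the rank test asymptotically needs about 12.5 times as many datasets to reach the same local power under normal errors. None of this loss is required for being distribution-free.

## 6. DISCUSSION

### 6.1 NONNORMAL ERRORS WITH FIXED $n$

For nonnormal $F$ and fixed $n$, we have shown that the test of Section 4 has asymptotically the largest slope among distribution-free tests. We have not shown that its whole power curve is optimal. That would follow from $I(F)=I_0(F)$. When $\psi$ has no zeros, it would suffice to prove that every symmetric $v\in L^2(P)$ with $\lambda_v(t)=\sum_jb(t_j)$ and mean 0 belongs to $\mathcal T$. The smoothing used for Theorem 2 approximates such a $v$ only in total variation, which is not enough.

### 6.2 FINITE SAMPLES

The size of our test is exact for every $p$, but its optimality is asymptotic. The tuning constants were chosen to keep the proof short, and we make no claim about power for moderate $p$. The test is randomized, although (4.1) shows that the randomization is asymptotically negligible. The transposition test is much simpler, is also exact, and is the natural choice when consistency matters more than local power.

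### 6.3 TESTS THAT USE THE LOCATIONS

If the $\mu_i$ are iid and not too dispersed, the dataset means may carry further information about the scales. Our bounds do not cover tests that use them. It would be interesting to know whether an exact test can recover all of that information as well.
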